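# The Power and Limits of Quantum Variance Reduction for Sampling under a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many quantum queries to component gradients are needed to sample from $\pi\propto e^{-f}$ on $\mathbb R^d$, where $f=\frac1n\sum_i f_i$. We assume that $f$ is $L$-smooth, that $\pi$ has log-Sobolev constant $\alpha$, that the component gradients have variance at most $\sigma^2$, and that a starting distribution within KL divergence $d$ of $\pi$ is given. We construct a sampler that makes $\tilde O((Ld^{1/4}+\sigma\sqrt L)/\alpha)$ expected queries, with polylogarithmic dependence on the total variation error. We also prove that, when $n$ is unrestricted, every quantum sampler needs $\tilde\Omega((L+\sigma\sqrt L)/\alpha)$ queries as soon as $d$ is logarithmic in the other parameters. The bounds match up to logarithmic factors from that dimension up to $d\approx(1+\sigma^2/L)^2$. Classical samplers need $\Omega(\sigma^2/\alpha)$ queries. Thus quantum algorithms improve the dependence on the noise quadratically, but from such a start they cannot improve the exponent of $L/\alpha$, even with exact gradients.

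## 1 Introduction

Bayesian inference, molecular simulation and many methods for non-convex optimization depend on drawing samples from a Gibbs distribution
$$\pi(x)\propto e^{-f(x)},\qquad f=\frac1n\sum_{i=1}^n f_i .$$
For large $n$, samplers such as stochastic gradient Langevin dynamics replace $\nabla f$ by a random $\nabla f_i$. Their cost then has two sources. One is slow mixing, measured by $\kappa=L/\alpha$, where $L$ is the smoothness of $f$ and $\alpha$ is the constant in the log-Sobolev inequality (LSI). The other is the variance $\sigma^2$ of the gradient estimates.

A quantum computer can query the components in superposition through
$$O_{\nabla f}|x\rangle|i\rangle|w\rangle=|x\rangle|i\rangle|w+\nabla f_i(x)\rangle. \tag{1}$$
Quantum walks suggest a quadratic saving in the mixing cost, and quantum mean estimation suggests one in the noise cost. The paper that motivates this work (Anonymous) pursues the second route and improves several classical upper bounds. It leaves open how large the quantum advantage can be, and whether the two savings can be combined.

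Three obstacles stand in the way of an answer.

1. Independent gradient errors accumulate along a trajectory. Refining the time step therefore raises the total cost of mean estimation.
2. A bound on the variance of each estimate leaves a bias in the samples, which leads to a polynomial dependence on the accuracy.
3. The usual quantum lower bounds for non-convex problems hide a long chain of directions. They need a dimension at least as large as the chain, so they cannot exclude a cost such as $\sqrt\kappa\,\mathrm{poly}(d)$.

For the first two, we estimate sums of gradients over dyadic time intervals, with Gaussian errors. We then design a heat bath in which these errors form part of the required thermal noise. For the third, we hide a graph with two communities in logarithmic dimension. The edges between the communities cannot be recognized, and we prove that quantum algorithms cross them no faster than a random walk does.

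**Table 1.** Queries for total variation error $\epsilon$, for $L$-smooth $f$ under LSI, from a start with divergence $O(d)$. Logarithmic factors are omitted. The lower bounds are for $\epsilon=1/10$ and unrestricted $n$.

| Result | Model | Further assumption | Queries |
|---|---|---|---|
| QSVRG-LMC (Anonymous) | quantum | $L$-smooth components | $\kappa^2(n\sqrt d+n^{1/3}d^{3/2}\epsilon^{-2})$ |
| F. Chen et al. (2026b) | classical | $L$-smooth components | $n+\kappa(\sqrt{nd}+n^{2/3}d^{1/3})$ |
| F. Chen et al. (2026b) | classical | sub-exponential noise | $\kappa\sqrt d+\sigma^2/\alpha$ |
| F. Chen et al. (2026b) | classical | bounded variance | $\kappa\sqrt d\,(1+\sigma^2/(\alpha\epsilon))$ |
| **Theorem 4.7(b)** | quantum | $L$-smooth components | $n+\kappa\sqrt n\,d^{1/4}$ |
| **Theorem 4.7(a)** | quantum | bounded variance | $\kappa d^{1/4}+\sigma\sqrt L/\alpha$ |
| Known; see Lemma B.3 | classical | bounded variance | $\Omega(\sigma^2/\alpha)$ |
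| **Theorem 4.9** | quantum | bounded variance, $d$ at least logarithmic | $\Omega(\kappa+\sigma\sqrt L/\alpha)$ |

In at least logarithmic dimension, the bounded-variance bounds match whenever $\sigma^2\ge L\sqrt d$. This includes a variance of order $L$ per coordinate. In logarithmic dimension they match at every noise level, including $\sigma=0$.

Our results concern queries. The sampler takes a number of steps that is polynomial in the parameters and in $1/\epsilon$, although few steps make a query. We do not claim that the factor $d^{1/4}$ is optimal when the noise is small.

## 2 Related Work

F. Chen et al. (2026a,b) introduced first-order rejection sampling and obtained high-accuracy samplers from light-tailed stochastic gradients. Under a variance bound alone, classical samplers need $\Omega(\sigma^2/(\alpha\epsilon))$ queries (F. Chen et al., 2026b; Ou & Wang, 2026). For exact gradients there are accelerated log-concave samplers (F. Chen et al., 2026c; Yuan et al., 2026), samplers with subpolynomial dimension dependence (OpenAI, 2026; Guo et al., 2026), and classical lower bounds (Zhou & Suzuki, 2026).

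Quantum walks and related spectral methods were applied to continuous sampling by Childs et al. (2022), Ozgul et al. (2024) and Leng et al. (2025). Their square-root dependence on the relaxation time relies on a coherent warm start or a suitable annealing path. Theorem 4.9 shows that some additional assumption of this kind is necessary. Olivucci et al. (2026) prove a quantum–classical separation for continuous Gibbs sampling in a different parameter regime. Quantum mean estimation (Cornelissen et al., 2022) was applied to optimization by Sidford & Zhang (2023) and Marsden et al. (2025), and to sampling by Anonymous and Ozgul et al. (2025).

Our sampler combines several earlier ideas. Treating gradient noise as thermal noise goes back to T. Chen et al. (2014), and thermostats with colored noise to Ceriotti et al. (2009). Dyadic aggregation of noisy sums comes from differential privacy (Dwork et al., 2010; Chan et al., 2011). The convergence proof adapts the optimal transport argument of Lu (2026); see also Li & Lu (2026). We extend it to a friction matrix of large norm, and handle non-convexity with a Moreau envelope, as Davis & Drusvyatskiy (2019) do in optimization.

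Our lower bound uses graphs with hidden vertex names (Childs et al., 2003) and compressed oracles (Zhandry, 2019; Don et al., 2022). It also uses polynomial interpolation in the inverse graph size (Zhandry, 2012; C.-F. Chen et al., 2024). Hiding a gradient in a rare component is familiar from stochastic optimization (Arjevani et al., 2023; Zhang & Li, 2023).

### 2.1 Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of logarithms of $d$, $\kappa$, $2+\sigma^2/\alpha$, $1/\epsilon$ and the initial divergence.

**Quantum computation.** A query is a use of (1), its inverse, or a controlled version. Intermediate measurements are allowed, and we count expected queries. As in Sidford & Zhang (2023), registers hold real vectors and operations that do not involve the oracle are free. A *sampling oracle* $O_X$ for a random vector $X$ is a unitary preparing a state in which one register, when measured, has the law of $X$.

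**Metrics.** We write $\mathrm{TV}$, $\mathrm{KL}$ and $W_2$ for total variation distance, relative entropy and quadratic Wasserstein distance. The relative Fisher information is $\mathrm{FI}(\nu\|\pi)=\mathbb E_\nu\|\nabla\log(\nu/\pi)\|^2$.

## 3 Background

### 3.1 Overview of Underdamped Langevin Dynamics

For a potential $U$ and a positive definite friction matrix $\Gamma$, the diffusion
$$dZ=P\,dt,\qquad dP=-\nabla U(Z)\,dt-\Gamma P\,dt+\sqrt{2\Gamma}\,dB \tag{2}$$
preserves $\Pi\otimes\mathcal N(0,I)$, where $\Pi\propto e^{-U}$. We use the standard stability of LSI under products, Lipschitz maps and bounded perturbations. We also use Rothaus's inequality $\mathrm{Ent}(g^2)\le\mathrm{Ent}((g-\mathbb Eg)^2)+2\mathrm{Var}(g)$. See Bakry et al. (2014) for these facts.

### 3.2 Quantum Subroutines

We need two results of Gilyén et al. (2019).

**Fact 3.1 (Hamiltonian simulation).** Given a unitary with a Hermitian block $H/\tau$, one can implement $e^{iH}$ to error $\delta$ with $O(\tau+\log(1/\delta))$ uses of it.

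**Fact 3.2 (Linear amplitude amplification).** Let $\gamma>1$. Suppose a unitary prepares a state whose flagged component has norm at most $1/(2\gamma)$. With $O(\gamma\log(\gamma/\delta))$ uses of it, one can multiply that component by a factor in $[(1-\delta)\gamma,(1+\delta)\gamma]$.

## 4 Quantum Query Complexity of Sampling via Gradient Oracle

**Assumption 4.1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f+\frac\rho2\|\cdot\|^2$ is convex for a given $\rho\in[0,L]$. The choice $\rho=L$ is always valid.

**Assumption 4.2 (LSI).** For a given $\alpha\in(0,L]$ and all $\nu$, we have $\mathrm{KL}(\nu\|\pi)\le\frac1{2\alpha}\mathrm{FI}(\nu\|\pi)$.

**Assumption 4.3 (Bounded variance).** For all $x$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

The sampler knows these parameters and is given a distribution $\nu_0$ with $\mathrm{KL}(\nu_0\|\pi)\le\Delta$.

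### 4.1 Sampling under Log-Sobolev Inequality via a Multiscale Heat Bath

We start with a mean estimator whose error is Gaussian. Its expected cost has no additive constant, so it can be called on very short time intervals.

**Lemma 4.4 (Gaussian mean estimation).** Let $b\ge0$, $s>0$ and $\delta\in(0,1/2)$. There is a procedure $\mathtt{GaussianMean}(X,b,s,\delta)$ that makes at most $\frac bs\,\mathrm{polylog}\big(\frac{2+b/s}{\delta}\big)$ expected calls to $O_X$. If $\mathbb E\|X\|^2\le b^2$, its output is within total variation distance $\delta$ of $\mathcal N(\mathbb EX,s^2I)$.

Rescale space so that $\alpha+\rho=1$. We attach $J$ auxiliary particles $y_j$ to $x$ by damped springs with frequencies $\lambda_j=2^j$:
$$\begin{aligned}dx&=v\,dt,\qquad dy_j=u_j\,dt,\\ du_j&=-\lambda_j^2(y_j-x)\,dt-2\lambda_j(u_j-v)\,dt-2\sqrt{\lambda_j}\,dB_j,\\ dv&=-g(t)\,dt-v\,dt+\sqrt2\,dB_0-\textstyle\sum_{j=1}^Jdu_j .\end{aligned} \tag{3}$$
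When $g(t)=\nabla f(x(t))$, this is an instance of (2) whose stationary $x$-marginal is $\pi$.

Let $h=2^{-J}$, and let $\mathrm{low}(k)$ be the largest power of two dividing $k$. The other parameters and the Gaussian process $\tilde B$ are specified in Appendix A. Choosing them requires no queries.

> **Algorithm 1** ($\mathtt{QBath}$)
>
> Draw $x_0\sim\nu_0$, then $y_j\sim\mathcal N(x_0,\lambda_j^{-2}I)$, $v,u_j\sim\mathcal N(0,I)$ and $\tilde B$ independently. Set $S_0=0$.
>
> For $k=0,\dots,K-1$, writing $x_k=x(kh)$:
>
> 1. If $p$ divides $k$, set $\tilde x=x_k$ and compute an estimate $\tilde g$ of $\nabla f(\tilde x)$ to error $6\sigma$.
> 2. Set $c_k=\tilde g$ and $b_k=7\sigma+L\|x_k-\tilde x\|$. If $h\sum_{l\le k}b_l>W_{\max}$, abort and return $0$.
> 3. Set $k'=k+1-\mathrm{low}(k+1)$ and $b=h\sum_{l=k'}^kb_l$. Let $X=(b/b_l)(\nabla f_i(x_l)-c_l)$, where $i$ is uniform and $l\in\{k',\dots,k\}$ has probability $hb_l/b$. Take $X=0$ if $b=0$.
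> 4. Set $S_{k+1}=S_{k'}+\mathtt{GaussianMean}(X,b,s,\delta)$.
> 5. Solve the linear system (3) for time $h$, with $\tilde B$ in place of $B$ and $g=c_k+(S_{k+1}-S_k)/h$.
>
> Return $x_K$.

Each $S_k$ contains only logarithmically many estimation errors. The process $\tilde B$ supplies exactly the thermal noise that these errors do not.

**Lemma 4.5 (Noise absorption).** Let $J'=1+\lfloor\log_2K\rfloor$ and $s^{-2}=(2J+16)J'$. There is a centered Gaussian process $\tilde B$ with the following property. Suppose that Algorithm 1 never aborts and that every estimate is exactly $\mathcal N(\mathbb EX,s^2I)$ given the past. Then $x(\cdot)$ has the same law as in (3) with Brownian noise and $g(t)=\nabla f(x(h\lfloor t/h\rfloor))$.

The friction in (3) is as large as $1/h$. This does not slow convergence, because the springs are at least as strong.

**Lemma 4.6 (Entropy decay).** Let $a,\gamma\in(0,1]$. Suppose that $\nabla U$ is Lipschitz, that $\Pi$ satisfies LSI with constant $a$, and that $\gamma I\preceq\Gamma\preceq\nabla^2U+2I$ almost everywhere. Then the relative entropy of (2) with respect to $\Pi\otimes\mathcal N(0,I)$ halves in time $100/(a\gamma)$.

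**Theorem 4.7 (Main Theorem for $\mathtt{QBath}$).** Suppose Assumptions 4.1 and 4.2 hold, $\mathrm{KL}(\nu_0\|\pi)\le\Delta$ and $\epsilon\in(0,1/2)$.

(a) Under Assumption 4.3, the output of Algorithm 1 is within total variation distance $\epsilon$ of $\pi$. Its expected number of queries is
$$\tilde O\Big(\frac{\sqrt{\alpha+\rho}}{\alpha}\big(\sigma+\sqrt L\,(d+\Delta)^{1/4}\big)\Big).$$

(b) If instead every $\nabla f_i$ is $L$-Lipschitz, a variant achieves the same error with $\tilde O\big(n+\frac{\sqrt{\alpha+\rho}}{\alpha}\sqrt{nL}\,(d+\Delta)^{1/4}\big)$ expected queries.

The proofs are in Appendix A.

### 4.2 Lower Bound via Hidden Communities

Take two copies of $[N]$, called sides 1 and 2. Join them by four independent uniform perfect matchings, colored 1 to 4. Call each edge of color 4 *flipped* independently with probability $\theta$. This is the *base graph*.

The multigraph $\mathcal G$ has two copies of each base vertex, on *sheets* 0 and 1. Each base edge gives two edges of $\mathcal G$, which change sheet exactly when the base edge is flipped. Thus $\mathcal G$ has $4N$ vertices and $8N$ edges.

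Fix a root $o$ on side 1 and sheet 0, with label $\ell(o)=(1,\dots,1)\in\{\pm1\}^m$. Every other vertex receives an independent uniform label $\ell(v)\in\{\pm1\}^m$. Every vertex receives an independent uniform *key* in $[n]$. A pair $(r,y)$ *names* $v$ if $v$ is the only vertex on side $r$ with label $y$.

A *cell query* to side $r$ is controlled by registers that determine a string $y$ and an index $i$. If $(r,y)$ names a vertex with key $i$, it applies a unitary to an answer register. This unitary is a fixed function of the control registers and the labels of the four neighbors. Otherwise the query does nothing.

**Lemma 4.8 (Crossing is slow).** An algorithm making $q$ cell queries outputs the name of a vertex on sheet 1 with probability at most
$$\frac{4\theta q}{\sqrt n}+\frac{C(q+1)^4}{N}+\frac{C(q+1)N}{2^{m/2}} .$$

The first term is linear in $q$. A hybrid argument against the graph without flips would give only a quadratic bound, and would leave room for a square-root speedup. We embed $\mathcal G$ in $\mathbb R^{2m}$ as a network of tubes to obtain the following.

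**Theorem 4.9 (Main Lower Bound).** There are absolute constants $c,C_0>0$ such that the following holds. Let $0<\alpha\le L$, $\sigma\ge0$, $\Lambda=2+(L+\sigma^2)/\alpha$ and $d\ge C_0\log\Lambda$. Suppose a quantum algorithm samples to total variation error $1/10$ for every finite sum satisfying Assumptions 4.1–4.3 with $\rho=L$, given any $\nu_0$ with $\mathrm{KL}(\nu_0\|\pi)\le d$. Then on some instance its expected number of queries is at least
$$\frac{c\,(L+\sigma\sqrt L)}{\alpha\log^{16}\Lambda}.$$
This remains true if queries also return the values $f_i(x)$.

**Corollary 4.10 (Matching bounds).** Under Assumptions 4.1–4.3, let $\Delta=d\ge C_0\log\Lambda$ and $\epsilon\le1/10$, with $n$ unrestricted.

(a) If $\rho=L$ and $d=O((1+\sigma^2/L)^2\log\Lambda)$, the expected quantum query complexity is $\tilde\Theta((L+\sigma\sqrt L)/\alpha)$.

(b) If $\sigma^2\ge L\sqrt d$, it is $\tilde\Theta(\sigma\sqrt{\alpha+\rho}/\alpha)$ for every $\rho\in[0,L]$.

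The proofs are in Appendix B.

## A Proofs for the Upper Bound

### A.1 Proof of Lemma 4.4

Rescale so that $s=1$. Let $\mu=\mathbb EX$, and let $\varphi$ be the standard Gaussian density.

**Bounded vectors.** Suppose first that $\|X\|\le b$. Put $\tau=2b\sqrt{\log(8(1+b)/\delta)}$ and $w(z)=\mathbb E[\langle z,X\rangle]_\tau$, where $[\cdot]_\tau$ clips to $[-\tau,\tau]$. A standard normal variable $G$ satisfies $\mathbb E(|G|-t)_+^2\le e^{-t^2/2}$. By Jensen's inequality,
$$\|w-\langle\cdot,\mu\rangle\|_{L^2(\varphi)}\le\delta/8. \tag{4}$$

If $\tau\le1$, use the rejection sampler of F. Chen et al. (2026a). Draw $z\sim\varphi$ and a $\mathrm{Poisson}(2\tau)$ number of copies $X_r$ of $X$. Accept $z$ with probability $\prod_r(\tau+[\langle z,X_r\rangle]_\tau)/(2\tau)$, and otherwise repeat. Given $z$, the acceptance probability is $e^{w(z)-\tau}\ge e^{-2}$. So the expected cost is at most $2e^2\tau$, and the output density is proportional to $\varphi e^w$. Both $e^w$ and $e^{\langle\cdot,\mu\rangle}$ have $L^2(\varphi)$ norm at most $e$, and the latter has integral at least one. By (4) and Cauchy–Schwarz, the output is within $e\delta/8$ of $\mathcal N(\mu,I)$.

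If $\tau>1$, use the method of Jordan (2005) and Cornelissen et al. (2022) with a Gaussian initial state. Multiplication by $w/\tau$ is a block of a unitary that calls $O_X$ and its inverse once each. Prepare $\sqrt\varphi$ and apply $e^{iw/2}$ to error $\delta/2$ by Fact 3.1. By (4), the result is within $\delta$ of $\sqrt{\varphi(z)}e^{i\langle z,\mu\rangle/2}$. Under the Fourier transform with kernel $e^{-i\langle z,y\rangle/2}$, this state becomes a multiple of $e^{-\|y-\mu\|^2/4}$. Measuring $y$ gives $\mathcal N(\mu,I)$. The cost is $O(\tau\log(1/\delta))$.

**General vectors.** Let $j_*=\max\{0,\lceil\log_2(b/\delta)\rceil\}$ and $Y_0=X\mathbf 1\{\|X\|\le4b\}$. For $1\le j\le j_*$, flag the event $2^{j+1}b<\|X\|\le2^{j+2}b$. Its amplitude is at most $2^{-j-1}$ by Markov's inequality. Amplify it by $2^j$ using Fact 3.2, with relative error $\delta/(12(1+b))$. In the amplified state, let $Y_j$ equal $4^{-j}X$ on the flag and zero elsewhere.

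Then $\|Y_j\|\le4b2^{-j}$, and one call to $O_{Y_j}$ costs $2^j$ calls to $O_X$ up to logarithms. The discarded tail and the amplification errors each change the mean by at most $\delta/4$. Hence $\|\sum_j\mathbb EY_j-\mu\|\le\delta/2$.

Apply the bounded case independently to each $Y_j$, with variance $1/(j_*+1)$ and error $\delta/(2j_*+2)$, and add the outputs. The sum is within $\delta$ of $\mathcal N(\mu,I)$. Each $j$ costs $b$ calls up to logarithms. The bounds on $\|Y_j\|$ hold by construction, so the cost bound does not need the moment assumption. ∎

### A.2 Proof of Lemma 4.5

All maps below act separately on each spatial coordinate. Write the error of the estimate used for $S_l$ as $-s\xi_l$. The $\xi_l$ are independent standard Gaussians, independent of $\tilde B$ and the initial state. Define
$$\eta(t)=\sum_{l=1}^K\xi_l\,\mathbf 1\{lh\le t<(l+\mathrm{low}(l))h\}.$$
The recursion gives $S_k=h\sum_{l<k}(\nabla f(x_l)-c_l)-s\eta(kh)$. Therefore the force on $[kh,(k+1)h)$ is
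$$-g(t)=-\nabla f(x_k)+\phi(t),\qquad\phi(t)=\frac sh\big(\eta(t+h)-\eta(t)\big).$$
Note that $\phi$ vanishes for $t<0$. We show that $\phi$ has the same effect as a small shift of the driving noise.

**Size of the error force.** For a fixed value of $\mathrm{low}(l)$, the intervals defining $\eta$ are disjoint. Translating one of them by $t$ adds and removes sets of length at most $t$. Summing over the $J'$ levels with Cauchy–Schwarz gives
$$s^2\|\eta(\cdot+t)-\eta\|_{L^2}^2\le Et,\qquad E:=4J's^2\|\xi\|^2 .$$
The same bound holds for the average $\bar\eta(t)=h^{-1}\int_t^{t+h}\eta$, and $\phi=s\bar\eta'$. Let $R_\lambda$ be causal convolution with $e^{-\lambda t}$. Integration by parts gives
$$R_\lambda\phi=s\int_0^\infty\lambda e^{-\lambda t}\big(\bar\eta-\bar\eta(\cdot-t)\big)\,dt .$$
Consequently
$$\|\phi\|_{L^2}^2\le E/h,\qquad\|R_\lambda\phi\|_{L^2}^2\le E/\lambda. \tag{5}$$

**Splitting the force among the springs.** Put $\lambda_0=0$, and define
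$$F_j=1-\lambda_jR_{\lambda_j},\qquad Q_j=1-(\lambda_{j+1}-\lambda_j)R_{\lambda_{j+1}} .$$
Their Fourier multipliers are $i\omega/(i\omega+\lambda_j)$ and $(i\omega+\lambda_j)/(i\omega+\lambda_{j+1})$. Thus $F_0=1$, $F_jQ_j=F_{j+1}$ and $\|Q_j\|\le1$. Set $\phi_j=(1-Q_j^2)\phi$ for $j<J$, and $\phi_J=\phi$. Telescoping gives
$$\sum_{j=0}^JF_j^2\phi_j=\phi. \tag{6}$$

Let $w_0=\phi_0/\sqrt2$ and $w_j=\phi_j/(2\sqrt{\lambda_j})$ for $j\ge1$. For $j<J$ we have $\|\phi_j\|\le2(\lambda_{j+1}-\lambda_j)\|R_{\lambda_{j+1}}\phi\|$. With (5) and $\lambda_J=1/h$, this gives $\|w_0\|^2\le4E$ and $\|w_j\|^2\le E/2$ for $1\le j\le J$. By the choice of $s$, the linear map $A:\xi\mapsto(w_0,\dots,w_J)$ is a contraction into $L^2([0,Kh];\mathbb R^{J+1})$.

**Completing the noise.** Obtain $\tilde B$ by applying $(I-AA^*)^{1/2}$ to white noise and integrating. It is a finite-rank modification of Brownian motion. Then $B=\tilde B+\int_0^\cdot A\xi$ has the covariance of standard Brownian motion, and hence is one.

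The noise in (3) is additive, so the equations can be solved path by path. Keep $x(\cdot)$ fixed and replace $\tilde B$ by $B$. Then $y_j$ changes by $-R_{\lambda_j}^2\phi_j$, so $-du_j$ changes by $F_j^2\phi_j\,dt$. The term $\sqrt2\,dB_0$ changes by $\phi_0\,dt$. By (6), these changes add up to $\phi\,dt$. So the algorithm's path $x(\cdot)$ solves (3) with noise $B$ and the frozen exact gradient. ∎

### A.3 Proof of Lemma 4.6

**Setting.** Assume first that $U$ is smooth, with bounded derivatives of order two and higher. Let $q_t$ be the density of $(Z_t,P_t)$ relative to equilibrium. Assume that $q_0$ is smooth, bounded above and away from zero, and has bounded derivatives. We have $q_t(z,p)=\mathbb E_{(z,-p)}q_0(Z_t,-P_t)$. Differentiating the stochastic flow shows that $q_t$ keeps these properties, locally uniformly in $t$.

Let $\mu_t$ be the density of $Z_t$. Let $u$ and $\Sigma$ be the conditional mean and covariance of $P_t$ given $Z_t$. They are bounded and have bounded spatial derivatives. Split the relative entropy as $H=H_Z+H_P$, where $H_Z=\mathrm{KL}(\mu_t\|\Pi)$. Write $\|y\|_\Gamma^2=\langle y,\Gamma y\rangle$ and
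$$\mathcal D=-H'=\mathbb E\|\nabla_p\log q_t\|_\Gamma^2 .$$
We will use
$$H_P\le\frac{\mathcal D}{2\gamma},\qquad\mathbb E\|u\|_\Gamma^2\le\mathcal D,\qquad\mathbb E\big[\|u\|^2+\mathrm{tr}(\Sigma-I)-\log\det\Sigma\big]\le2H_P. \tag{7}$$
The first inequality is the Gaussian LSI. The second follows from $u=\mathbb E[\nabla_p\log q_t\mid Z_t]$. The third holds because Gaussians maximize entropy for a given covariance.

The moment equations of (2) are $\partial_t\mu+\mathrm{div}(\mu u)=0$ and
$$\mathcal A:=\partial_tu+(u\cdot\nabla)u=-\nabla U-\Gamma u-\mathrm{div}(\mu\Sigma)/\mu .$$
The field $\mathcal A$ grows at most linearly.

**A second-order inequality.** Define the continuous function
$$M(t)=\min_\nu\{\mathrm{KL}(\nu\|\Pi)+W_2^2(\mu_t,\nu)\}.$$
The minimum exists by lower semicontinuity and weak compactness of entropy sublevel sets. Fix $t$ and a minimizer $\nu$. Let $\mathcal T$ be the Brenier map from $\mu_t$ to $\nu$, and put $y=z-\mathcal T(z)$.

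Transporting $\mu_t$ along the flow of $u$, with $\mathcal T$ and $\nu$ fixed, gives a twice differentiable function $\bar M\ge M$ that equals $M$ at time $t$. It satisfies
$$\tfrac12\bar M''(t)=\mathbb E\|u\|^2+\mathbb E\langle y,\mathcal A\rangle .$$
The three terms of $\mathcal A$ obey
$$\begin{aligned}-\langle y,\nabla U\rangle&\le U(\mathcal T)-U-\tfrac12\|y\|_\Gamma^2+\|y\|^2,\\ -\langle y,\Gamma u\rangle&\le\tfrac12\|y\|_\Gamma^2+\tfrac12\|u\|_\Gamma^2,\\ -\textstyle\int\langle y,\mathrm{div}(\mu\Sigma)\rangle\,dz&\le\mathbb E\,\mathrm{tr}\big(\Sigma(I-\nabla\mathcal T)\big).\end{aligned}$$
The first uses $\nabla^2U\succeq\Gamma-2I$. In the third, $\nabla\mathcal T$ is the almost-everywhere derivative. To prove it, integrate by parts against a cutoff and discard the singular part of $D\mathcal T$, which is positive semidefinite. The cutoff can be removed because $y\in L^2(\mu_t)$, $\Sigma$ is bounded and $\mathrm{div}(\mu\Sigma)/\mu$ grows linearly.

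The Monge–Ampère identity $\mu_t=\nu(\mathcal T)\det\nabla\mathcal T$ holds almost everywhere (Villani, 2003, Theorem 4.8). It gives
$$\mathbb E[U(\mathcal T)-U]=\mathrm{KL}(\nu\|\Pi)-H_Z+\mathbb E\log\det\nabla\mathcal T .$$
Also $\log\det(\Sigma\nabla\mathcal T)\le\mathrm{tr}(\Sigma\nabla\mathcal T-I)$. Add these bounds. The terms $\|y\|_\Gamma^2$ cancel, and (7) yields
$$\tfrac12\bar M''(t)\le2H_P+\tfrac12\mathcal D+M-H_Z. \tag{8}$$

To bound $M$, run overdamped Langevin dynamics from $\mu_t$ for time $1/2$, reaching $\nu'$. LSI gives $\mathrm{KL}(\nu'\|\Pi)\le e^{-a}H_Z$. The squared speed of this curve is at most its entropy dissipation, so $W_2^2(\mu_t,\nu')\le\frac12(H_Z-\mathrm{KL}(\nu'\|\Pi))$. Hence $M\le\frac12(1+e^{-a})H_Z\le(1-a/4)H_Z$.

By (7) and (8), $\bar M''(t)\le4\mathcal D/\gamma-aH/2$. The right side is continuous in $t$, and it bounds the upper symmetric second derivative of $M$ at every time. Therefore
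$$M''\le4\mathcal D/\gamma-aH/2$$
in the sense of distributions.

**Conclusion.** Integrate against $\min\{t,2\tau-t\}$ on $[0,2\tau]$. Since $0\le M\le H$ and $H$ decreases,
$$-2H(0)\le M(0)-2M(\tau)+M(2\tau)\le\frac{4\tau}\gamma H(0)-\frac{a\tau^2}2H(2\tau).$$
For $\tau=24/(a\gamma)$ this gives $H(2\tau)\le H(0)/2$.

In general, mollify $U$. This preserves the Hessian bounds and changes $U$ and $\nabla U$ by uniformly small amounts, so the LSI constant stays above $a/2$. Approximate $q_0$ in $L^1$ and in entropy by densities of the regular kind. The laws at each time converge weakly, and lower semicontinuity of KL gives halving time $96/(a\gamma)$. ∎

### A.4 Proof of Theorem 4.7

Rescale so that $\alpha+\rho=1$.

**Mixing.** With the exact gradient, (3) is (2) for
$$U=f(x)+\tfrac12\sum_j\lambda_j^2\|y_j-x\|^2,\qquad\|(v,u)\|_\Gamma^2=\|v\|^2+\sum_j2\lambda_j\|u_j-v\|^2 .$$
Since $\lambda_j\ge2$ and $\rho\le1$, we have $\Gamma\preceq\nabla^2U+2I$. Since $\|u_j\|^2\le2\|v\|^2+2\|u_j-v\|^2$, we have $\Gamma\succeq\gamma I$ with $\gamma=1/(2J+1)$. The measure $\Pi$ is the image of $\pi\otimes\mathcal N(0,I)$ under $(x,\zeta)\mapsto(x,(x+\zeta_j/\lambda_j)_j)$. This map has squared norm at most $1/\gamma$, so $\Pi$ satisfies LSI with constant $\alpha\gamma$.

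The initial entropy is at most $\Delta$. By Lemma 4.6 and Pinsker's inequality, $x(T)$ is within $\epsilon/8$ of $\pi$ for
$$T=\lceil100(2J+1)^2/\alpha\rceil\cdot\lceil\log_2(32(1+\Delta)/\epsilon^2)\rceil .$$
The entropy inequality applied to $\|v\|^2/4$ also gives $\mathbb E\|v(t)\|^2\le V:=4\Delta+2d$ at all times.

**Discretization.** By Girsanov's theorem applied to $B_0$, the KL divergence of the exact path law from the frozen-gradient path law is at most $TL^2h^2V/4$. Choose the least $J\ge1$ that makes this at most $\epsilon^2/32$. Then $J=\tilde O(1)$ and $T=\tilde O(1/\alpha)$. Set $K=T/h$ and $\delta=\epsilon/(16K)$, and take $s$ and $\tilde B$ from Lemma 4.5.

**Anchors.** In step 1, draw $n_0=O(\log(1/\delta))$ stochastic gradients at $\tilde x$. With probability $1-\delta$, more than half are within $2\sigma$ of $\nabla f(\tilde x)$. Choose one that is within $4\sigma$ of more than half the samples, or any sample if none qualifies. On the good event its error is at most $6\sigma$. When all anchors so far are good, $\mathbb E\|X\|^2\le b^2$ in step 3.

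Without aborts, anchor failures and estimation errors contribute at most $2K\delta=\epsilon/8$ in total variation. By Lemma 4.5, the sequence $(x_k)_{k\le K}$ is therefore within $\epsilon/4$ of the same sequence for the exact diffusion.

**Cost.** Put $t_0=(n_0/(L\sqrt V))^{1/2}$ and $p=\lceil t_0/h\rceil$. Anchors cost at most $n_0(1+T/t_0)$ queries. The quantity $W=h\sum_{k<K}b_k$ is a function of $(x_k)$. Under the exact diffusion,
$$\mathbb EW\le\bar W:=T(7\sigma+Lt_0\sqrt V).$$
Take $W_{\max}=8\bar W/\epsilon$. The algorithm aborts with probability at most $\epsilon/8+\epsilon/4$, so its total error is at most $3\epsilon/4$. Under the algorithm's law,
$$\mathbb E\min\{W,W_{\max}\}\le\bar W+\tfrac\epsilon4W_{\max}=3\bar W .$$
Each index lies in at most $J'$ of the blocks in step 3. By Lemma 4.4, all mean estimates together cost $\tilde O(\bar W)$ queries in expectation. The total is
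$$\tilde O\big(n_0+\alpha^{-1}(\sigma+\sqrt{n_0L}\,V^{1/4})\big).$$
Undoing the rescaling proves (a).

For (b), compute $\tilde g=\nabla f(\tilde x)$ exactly, so that $n_0=n$. Use $b_k=L\|x_k-\tilde x\|$ and $X=(b/b_l)(\nabla f_i(x_l)-\nabla f_i(\tilde x_l))$, where $\tilde x_l$ is the anchor at step $l$. The mean of $X$ has the same form as before, and $\|X\|\le b$. The same proof applies with the terms in $\sigma$ removed. ∎

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 4.8

Defer all measurements, so that the algorithm is unitary.

**Step 1: a process that explores the graph locally.** Fix the base graph, and hold the labels and keys in registers in uniform superposition. Give each label register an extra basis state $|\bot\rangle$. A cell query does nothing when a neighbor's label is $\bot$. For $v\ne o$, let $\mathsf S_v$ exchange $|\bot\rangle$ with the uniform superposition of labels and fix their orthogonal complement. Put $\mathsf S_o=I$.

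Conjugate the whole experiment by $\prod_v\mathsf S_v$. Now every label other than the root's starts as $\bot$. Define the *local process* by omitting, in each query to side $r$, the conjugation on side $r$. Omit it in the final test as well.

A query to side $r$ with string $y$ depends on a label register of that side only through the projection $|y\rangle\langle y|$. The same holds for the final test. Moreover, $\|\mathsf S_v|y\rangle-|y\rangle\|\le2^{(1-m)/2}$. So omitting one conjugation changes the operator by $O(2^{-m/2})$. Each side has $2N$ vertices, and hence the success probabilities differ by $O((q+1)N2^{-m/2})$.

For each key register choose an orthonormal basis containing the uniform state $|+\rangle$. A *database* is a basis state of all label and key registers. A query in the local process has the form $I+\sum_v\mathsf Q_v$. The term $\mathsf Q_v$ vanishes unless $v$ has a label other than $\bot$. It changes only the key of $v$, the labels of its neighbors, and the answer register.

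This process is unitary on the lift of any 4-regular, properly colored bipartite base graph, finite or infinite. Keep $m,n,\theta$ and the algorithm fixed. Let $p_N$ be the success probability of the local process for our random base graph. Let $p_\infty$ be its success probability when the base is the infinite 4-regular tree, with independent flips on color 4.

**Step 2: the infinite tree.** The root's component in the lift is a tree, and the process on it does not depend on the flips. Let $|v|$ be the distance from the root. For a database, define
$$\mathsf N=\max\Big(\{|v|:\text{the label of }v\text{ is not }\bot\}\cup\{|v|+1:\text{the key of }v\text{ is not }+\}\Big).$$
Initially $\mathsf N=0$.

A query $\mathsf Q$ preserves its control registers and all labels on the queried side. Fix these, and suppose they name $v$, since otherwise $\mathsf Q=I$. Fix also all database entries other than the key of $v$ and its neighbors' labels. On this invariant subspace,
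$$\mathsf Q=I+|i\rangle\langle i|_{\mathrm{key}(v)}\otimes(\mathsf W-I)$$
for a unitary $\mathsf W$.

Here $\mathsf N$ is either constant or takes the two values $|v|$ and $|v|+1$. In the second case let $\mathsf P$ project onto the smaller value. On the range of $\mathsf P$, the key of $v$ is $|+\rangle$. Thus both $\|(\mathsf Q-I)\mathsf P\|$ and $\|\mathsf P(\mathsf Q-I)\|$ are at most $2/\sqrt n$. It follows that $\|\mathsf Q^\dagger\mathsf N\mathsf Q-\mathsf N\|\le4/\sqrt n$.

After $q$ queries, $\mathbb E\mathsf N\le4q/\sqrt n$. A named vertex has depth at most $\mathsf N$ and is independent of the flips. A vertex at depth $t$ is on sheet 1 with probability at most $\theta t$. Therefore
$$p_\infty\le4\theta q/\sqrt n. \tag{9}$$

**Step 3: finite graphs.** Expand each query as $I+\sum_v\mathsf Q_v$ and insert the database basis between queries. The success probability becomes a finite sum over pairs of histories. In each history, an active vertex is the root or a neighbor of an earlier active vertex. Consider the root and the edges incident to the active vertices of a pair. They project to a connected rooted subgraph $H$ of the base with at most $k:=8q$ edges.

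The total contribution of the pairs with a given $H$ depends only on its isomorphism type, including colors and flips. A connected rooted colored graph has at most one embedding in the base that preserves the root and the colors. Hence
$$p_N=\sum_Hc(H)\Pr[H\text{ embeds}],$$
where the sum is over finitely many types and $c(H)$ does not depend on $N$. The same formula holds for $p_\infty$.

Suppose $H$ has $v_1,v_2$ vertices on the two sides and $e_a$ edges of color $a$. Let $v$ and $e$ be the totals, and let $w(H)$ be the probability of its flip pattern. For $N>k$ and $t=1/N$, counting embeddings gives
$$\Pr[H\text{ embeds}]=w(H)\,t^{e-v+1}\,\frac{\prod_{j<v_1}(1-jt)\prod_{j<v_2}(1-jt)}{\prod_{a=1}^4\prod_{j<e_a}(1-jt)} .$$
The exponent $e-v+1$ is nonnegative, and it is zero exactly for trees. So at $t=0$ the expression equals the embedding probability in the infinite tree.

It follows that there is a polynomial $P$ of degree at most $D=4k+1$ with
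$$P(0)=p_\infty,\qquad P(1/N)=p_N\prod_{j<k}(1-j/N)^4\in[0,1]\quad(N>k).$$
Let $N_0=2D^2$, and take supremum norms on $[0,1/N_0]$. Markov's polynomial inequality gives $\|P'\|\le N_0^2\|P\|$. Every point of the interval is within $1/(2N_0^2)$ of some $1/N$ with $N\ge N_0$. Thus $\|P\|\le1+\|P\|/2$, and $\|P'\|\le2N_0^2$.

For $N\ge N_0$ we conclude that $p_N\le p_\infty+(2N_0^2+2k^2)/N$. Together with Step 1 and (9), this proves the lemma. For $N<N_0$ it holds trivially once $C$ is large. ∎

### B.2 Construction of the Hard Potentials

Call an instance *good* if the following three conditions hold:

- All labels are distinct.
- At least $\theta N/2$ edges are flipped.
- The Laplacian of the base edges with colors 1 to 3 has spectral gap at least $1/10$.

The second singular value of a sum of three independent uniform permutation matrices converges in probability to $2\sqrt2<2.9$ (Bordenave & Collins, 2019). So an instance is good with probability at least $0.99$ when $\theta N$ and $2^m/N^2$ exceed a large constant.

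**Lemma B.1.** In a good instance, every function $a$ on the vertices of $\mathcal G$ with mean $\bar a$ satisfies
$$\sum_{\text{edges }vw}(a_v-a_w)^2\ge\frac\theta{80}\sum_v(a_v-\bar a)^2 .$$

*Proof.* Both sides split over the parts of $a$ that are even and odd under exchange of sheets. For the even part, use the gap of the base. Identify the odd part with a function $t+a^\perp$ on the base, where $t$ is constant and $a^\perp$ has mean zero. Per sheet, its Dirichlet form is at least
$$\tfrac1{10}\|a^\perp\|^2+\tfrac1{40}\sum_{uu'\text{ flipped}}(2t+a^\perp_u+a^\perp_{u'})^2\ \ge\ \tfrac1{20}\|a^\perp\|^2+\tfrac1{40}\theta Nt^2 .$$
Here we used $(A+B)^2\ge A^2/2-B^2$ and the fact that flipped edges form a matching. Its squared norm per sheet is $\|a^\perp\|^2+2Nt^2$. ∎

Let $m$ be large, $d=2m$ and $R=m^2$. Write $x=(x^{(1)},x^{(2)})\in\mathbb R^m\times\mathbb R^m$. Place $v$ at $z_v=(R\ell(v),0)$ if it is on side 1, and at $z_v=(0,R\ell(v))$ if it is on side 2. For an edge $e$, let $I_e$ be the segment between its endpoints. Define probability densities
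$$\beta_e(x)=Z^{-1}F\big(\tfrac12\mathrm{dist}(x,I_e)^2\big),\qquad F(t)=e^{-t}\big(1-(t-m^2)_+^2\big)_+^2,$$
$$\beta_0(x)\propto(1+\|x-z_o\|^2)^{-(d-1)/2}\exp\big(-\|x-z_o\|^2/(2R^2)\big).$$
Each $\beta_e$ is log-concave and supported within distance $2m$ of $I_e$. Its normalizer satisfies $\frac12\le Z/(2\pi)^{d/2}\le1+R\sqrt{2m}$. The density $\beta_0$ leads from the surrounding space to the root and does not depend on the instance. The target is
$$\pi=\frac{\beta_0+\sum_e\beta_e}{8N+1}.$$

**Lemma B.2.** For a good instance, $\pi\propto e^{-f}$ with $f=\frac1n\sum_if_i$, and the following hold for $L_0=Cm^2$.

1. $f$ is $L_0$-smooth, and the component gradients have variance at most $(n-1)L_0$.
2. A query to $(f_i,\nabla f_i)$ can be simulated by two cell queries.
3. A fixed map sends a sample of $\pi$ to the name of a vertex on sheet 1 with probability at least $3N/(8N+1)$.
4. $\pi$ satisfies LSI with constant $L_0\theta/m^{16}$, and $\mathrm{KL}(\beta_0\|\pi)\le\log(8N+1)$.

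*Proof.* **Locality.** Fix a smooth nondecreasing $\zeta$ that is 0 below $-1/10$, is 1 above $1/10$, and has $\zeta(0)=1/2$. Put
$$\zeta_1(x)=\zeta\Big(\frac{\|x^{(1)}\|^2-\|x^{(2)}\|^2}{R^2m}\Big),\qquad\zeta_2=1-\zeta_1 .$$
Let $e=vw$ with $v$ on side 1. A point in its tube is within $2m$ of $((1-t)R\ell(v),tR\ell(w))$ for some $t\in[0,1]$. The argument of $\zeta$ is then $1-2t+O(m^{-3/2})$. On the support of $\zeta_1$ this forces $t\le2/3$. Since $R/3>2m$, we get $\mathrm{sign}(x^{(1)})=\ell(v)$. The same holds for side 2. In particular, all tubes containing a given point share an endpoint, so there are at most four of them.

For $v$ on side $r$, define
$$\Phi_v=\zeta_r\log\Big(1+\sum_{e\ni v}\beta_e/\beta_0\Big),\qquad f_i=-\log\beta_0-n\sum_{v:\ \mathrm{key}(v)=i}\Phi_v .$$
By the previous paragraph, $\sum_v\Phi_v=\log(1+\sum_e\beta_e/\beta_0)$, so $\pi\propto e^{-f}$. The function $\Phi_v$ vanishes near $x$ unless $(r,\mathrm{sign}(x^{(r)}))$ names $v$. It is determined by the labels of $v$ and its neighbors. This proves item 2.

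For item 3, output $(r,\mathrm{sign}(x^{(r)}))$ for the block $r$ of larger norm. In a tube this names an endpoint, and at least $3N$ edges have both endpoints on sheet 1.

**Smoothness.** Everywhere, $\|\nabla^2\log\beta_0\|=O(m)$. On the tubes, $\|\nabla\log\beta_0\|=O(m)$ and $\beta_0\ge e^{-O(m\log m)}\ge e^{-m^2}$. Also $|F'|,|F''|\le C(F+e^{-m^2})$ almost everywhere, and half the squared distance to a segment has a 1-Lipschitz gradient.

Hence $\beta=\beta_0+\sum_e\beta_e$ satisfies $\|\nabla\beta\|\le Cm\beta$ and $\|\nabla^2\beta\|\le Cm^2\beta$ on the tubes. So $f$ is $O(m^2)$-smooth. On the tubes we also have $\log(\beta/\beta_0)=O(m^2)$ and $\|\nabla\zeta_r\|=O(1/R)$, which gives $\|\nabla\Phi_v\|=O(m)$. At most two of these gradients are nonzero at any point. The variance is therefore $O(nm^2)$, and it is zero for $n=1$. This proves item 1.

**Poincaré inequality.** A log-concave measure has Poincaré constant at most $C$ times the squared diameter of its support (Kannan et al., 1995). For $\beta_e$ this is $O(m^5)$.

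Under $\beta_0$, write $x=z_o+t\omega$ with $\omega$ uniform on the sphere. The radius has density proportional to $(1+t^{-2})^{-(d-1)/2}e^{-t^2/(2R^2)}$. This density is $R^{-2}$-strongly log-concave, is at least $c/R$ on $[\sqrt d/2,R]$, and has second moment $O(R^2)$. Following Bobkov (2003),
$$\mathrm{Var}_{\beta_0}g=\mathbb E_\omega\mathrm{Var}_tg+\mathrm{Var}_\omega\mathbb E_tg\le\Big(R^2+\frac{\mathbb Et^2}{d-1}\Big)\mathbb E_{\beta_0}\|\nabla g\|^2 .$$
So $\beta_0$ also has Poincaré constant $O(m^5)$.

Let $\nu_v$ be $\mathcal N(z_v,I)$ conditioned on $\sqrt d/2\le\|x-z_v\|\le2\sqrt d$. Regard $o$ as the only endpoint of the index $e=0$. The bounds on $Z$ and on the radial density give $\nu_v\le Cm^{5/2}\beta_e$ whenever $v$ is an endpoint of $e$. With $a_v=\mathbb E_{\nu_v}g$, it follows that
$$(a_v-\mathbb E_{\beta_e}g)^2\le Cm^{5/2}\,\mathrm{Var}_{\beta_e}g .$$
Lemma B.1 now gives $\sum_v(a_v-\bar a)^2\le Cm^{5/2}\theta^{-1}\sum_e\mathrm{Var}_{\beta_e}g$. The degrees are bounded, so summing over all indices, including $e=0$,
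$$(8N+1)\mathrm{Var}_\pi g\le\sum_e\mathbb E_{\beta_e}(g-\bar a)^2\le\frac{Cm^{5/2}}\theta\sum_e\mathrm{Var}_{\beta_e}g .$$
Thus $\pi$ has Poincaré constant $C_P=O(m^{15/2}/\theta)$.

**Log-Sobolev inequality.** Write $\pi\propto e^{-\psi}\mu_0$, where $\mu_0=\mathcal N(z_o,R^2I)$ and $\mathbb E_{\mu_0}\psi=0$. The function $\psi$ is $G$-Lipschitz with $G=O(m)$. Gaussian concentration gives $\log\mathbb E_{\mu_0}e^{t\psi}\le t^2R^2G^2/2$. Use this with $t=-1$ for the normalizer, and with $t=2$ in the entropy inequality for $\mathbb E_\nu\psi$. Together with the Gaussian LSI, this gives
$$\mathrm{KL}(\nu\|\pi)\le\tfrac32\mathrm{KL}(\nu\|\mu_0)+\tfrac32R^2G^2\le\tfrac32R^2\,\mathrm{FI}(\nu\|\pi)+3R^2G^2 .$$
Rothaus's inequality turns this into
$$\mathrm{Ent}_\pi(g^2)\le\big(6R^2+(3R^2G^2+2)C_P\big)\mathbb E_\pi\|\nabla g\|^2 .$$
The coefficient is $O(m^{27/2}/\theta)$, which gives the LSI in item 4 for large $m$. Finally, $\beta_0\le(8N+1)\pi$ gives the KL bound. ∎

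### B.3 Proof of Theorem 4.9 and Corollary 4.10

A standard search instance covers small values of $\kappa$.

**Lemma B.3.** For Gaussian targets with covariance $I/\alpha$, under Assumption 4.3 and with $\Delta=2$, sampling to error $1/10$ takes $\Omega(1+\sigma/\sqrt\alpha)$ expected quantum queries and $\Omega(1+\sigma^2/\alpha)$ expected classical queries.

*Proof.* Take $n=1+\lfloor\sigma^2/(4\alpha)\rfloor$, $\nu_0=\mathcal N(0,I/\alpha)$ and
$$f_i(x)=\tfrac\alpha2\|x\|^2\mp2n\sqrt\alpha\,x_1\mathbf 1\{i=i_*\},$$
with a random sign and a uniform $i_*$. The variance is $4\alpha(n-1)\le\sigma^2$, and the target mean is $\pm2e_1/\sqrt\alpha$. Stop the sampler at twenty times its expected cost. The first coordinate of its output still reveals the sign with probability above $0.8$.

Compare with the run in which no index is marked. After $q$ quantum queries, the average distance between the states is at most $2q/\sqrt n$ (Bennett et al., 1997). After $q$ classical queries, the runs differ with probability at most $q/n$. Both bounds follow. ∎

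*Proof of Theorem 4.9.* Choose $N=\lceil\Lambda^{C_1}\rceil$ and $m=\lceil C_2\log\Lambda\rceil$, where first $C_1$ and then $C_2$ are sufficiently large absolute constants. Choose $C_0$ so that $d\ge2m$. If $\kappa<m^{16}$, the claim follows from Lemma B.3.

Otherwise put $\theta=m^{16}/\kappa$ and $n=1+\lfloor\sigma^2/L\rfloor$. An instance is good with probability at least $0.99$. Rescale the potential of Lemma B.2 to have smoothness $L$. Its LSI constant is then at least $\alpha$, and its variance is at most $(n-1)L\le\sigma^2$. Take $\nu_0$ to be the rescaled $\beta_0$. Pad both $\pi$ and $\nu_0$ with $d-2m$ independent $\mathcal N(0,1/L)$ coordinates. Then $\mathrm{KL}(\nu_0\|\pi)\le\log(8N+1)\le d$.

Suppose the sampler makes at most $Q$ expected queries on every valid instance. Stop it before it exceeds $q=\lfloor20Q\rfloor$ queries. By items 2 and 3 of Lemma B.2, we obtain an algorithm with $2q$ cell queries. It names a vertex on sheet 1 with probability at least
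$$0.99\Big(\frac{3N}{8N+1}-\frac1{10}-\frac1{20}\Big)>0.2 .$$
Suppose $q\le\sqrt n/(50\theta)$. Then $q\le\Lambda^2$, and our choice of $N$ and $m$ makes each of the last two terms in Lemma 4.8 at most $0.01$. That lemma bounds the same probability by $0.18$, a contradiction. Hence
$$Q\ge\frac{\sqrt n}{1000\,\theta}\ge\frac{c\,\kappa\,(1+\sigma/\sqrt L)}{\log^{16}\Lambda}.\qquad∎$$

*Proof of Corollary 4.10.* In (a), the condition on $d$ gives $Ld^{1/4}=\tilde O(L+\sigma\sqrt L)$, so Theorems 4.7 and 4.9 match. In (b), the upper bound follows from Theorem 4.7 and $\sqrt L\,d^{1/4}\le\sigma$. If $\rho\ge\alpha$, apply Theorem 4.9 with $\rho$ in place of $L$; a $\rho$-smooth potential satisfies Assumption 4.1. If $\rho<\alpha$, apply Lemma B.3. ∎
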